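# Active Learning of One-Clock Timed Automata with Small Hypotheses Needs Exponentially Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constraint-solving algorithm of Xu, An and Zhan learns deterministic one-clock timed automata without observing resets, and its hypotheses never have more locations than the target. We prove that every learner with this property needs $2^{\Omega(n)}$ membership and equivalence queries in the worst case on targets with $n$ locations, whatever its computing power. We then allow hypotheses with $\rho n$ locations. For targets with constants at most $\kappa$, we show that $2^{\Omega(\min(\kappa/\rho,\sqrt{n/\rho}))}$ queries are necessary. For $\rho\ge2$ and a fixed alphabet, $(n\kappa)^{O(1+\kappa/\rho)}$ queries suffice when computation is unrestricted. Thus, for $\kappa\le n$, polynomially many queries suffice only when hypotheses may have about as many locations as the region graph has states, up to a factor $O(\log^2 n)$. The lower bounds extend to timed Mealy machines.

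**Keywords:** Active Learning · Timed Automata · Query Lower Bounds.

## 1 Introduction

In active automata learning, a learner identifies an unknown language by asking whether a word belongs to it and whether a hypothesis automaton recognizes it. Angluin's $L^*$ algorithm [3] gives two guarantees for finite automata. It asks polynomially many queries, and no hypothesis has more states than the minimal automaton.

For deterministic one-clock timed automata (DOTAs), the learner must also decide where to reset the clock. An et al. [2] gave a polynomial algorithm for a teacher who reveals the resets, and an exponential search for one who does not. Xu, An and Zhan [14] delegate this search to an SMT solver, adding a location only when the constraints become unsatisfiable. Their algorithm keeps the second guarantee of $L^*$ and performs well on benchmarks, but its worst-case bound is exponential. One might hope to recover the first guarantee with a better encoding, a better solver or a more careful treatment of counterexamples.

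In this paper, we show that the two guarantees are incompatible for DOTAs with hidden resets. A learner whose hypotheses stay within the target's $n$ locations needs $2^{\Omega(n)}$ queries, even for two letters and constants at most $n$ (Theorem 1). The bound uses no complexity assumption, and it allows randomization and queries of any length. It therefore applies to the algorithm of [14] even if constraint solving is free.

We also study how much larger the hypotheses must be. Suppose they may have $\rho n$ locations, and the target's constants are at most $\kappa$. For a fixed alphabet and $\rho\ge2$, the optimal number of queries lies between

$$2^{\Omega(\min(\kappa/\rho,\ \sqrt{n/\rho}))}\qquad\text{and}\qquad(n\kappa)^{O(1+\kappa/\rho)}$$

(Theorems 2 and 3). When $\rho\le\kappa\le\sqrt{\rho n}$, the exponents agree up to a logarithmic factor. For $\kappa=n$ and fixed $0<\delta\le1$, hypotheses with $n^{2-\delta}$ locations force $2^{\Omega(n^{\delta/2})}$ queries, whereas $n^2$ locations allow polynomially many. The upper bound counts queries only, not running time.

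Section 2 fixes the model. Section 3 presents the lower bounds and Section 4 the learning algorithm. Section 5 treats timed Mealy machines, and Section 6 concludes. The longer proofs are in the appendices.

*Related work.* Waga [13] learns deterministic timed automata with any number of clocks, with a singly exponential query bound for one clock. Mealy machines with one timer, whose timeouts are observable, are learnable with polynomially many queries [12]. Doveri, Ganty and Srivathsan [6] define a canonical DOTA and give algorithms that learn it. Our discretization in Appendix B is close to their half-integral words. The smallest-first strategy of [14] has also been used for weighted automata [7]. We know of no published superpolynomial query lower bound for DOTAs in the model considered here.

The general method comes from learning theory. Lemma 1 and the outer loop of our algorithm are standard adversary and majority arguments [4,5], which also underlie the characterization of query complexity by certificates [8,10]. For DNF formulas, Hellerstein and Raghavan [11] proved lower bounds for small hypotheses, and Hellerstein et al. [9] proved a trade-off between the size and number of equivalence queries. Our contributions are the two families of timed languages and the conversion of approximating automata into an exact one (Lemma 5).

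## 2 Preliminaries

A *timed word* is a finite sequence of letters from an alphabet $\Sigma$ and non-negative real delays. Adjacent delays are added, and a final delay never affects membership in a language. The *timestamp* of a letter is the sum of the delays before it.

**Definition 1 (DOTA).** A DOTA has finitely many locations, an initial location, a set of accepting locations and one clock, initially zero. Each of its finitely many transitions has a source, a letter, a guard, a reset flag and a target. Guards are intervals with endpoints in $\mathbb N\cup\{\infty\}$. Guards with the same source and letter are disjoint. The DOTA is *complete* if they always cover $\mathbb R_{\ge0}$.

A delay increases the clock. A letter takes the transition whose guard contains the clock value, and sets the clock to zero if the flag is set. A word is accepted if its run exists and ends in an accepting location. We write $\mathcal C(n,\kappa)$ for the complete DOTAs with at most $n$ locations and constants at most $\kappa$. Their $2\kappa+2$ *regions* are the points $0,\dots,\kappa$, the open intervals between them, and $(\kappa,\infty)$.

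A membership query returns whether the target accepts a word. An equivalence query submits a DOTA and returns either success or a word, chosen by the teacher, on which it differs from the target. Resets are not revealed.

**Definition 2 (Bounded learner).** Let $\rho\ge1$. A learner for $\mathcal C(n,\kappa)$ is *$\rho$-bounded* if, on targets in this class, it only submits DOTAs with at most $\rho n$ locations. It *uses $q$ queries* if, for every target and teacher, it outputs a correct DOTA within $q$ queries with probability at least $1/2$.

The learner knows $\Sigma$, $n$ and $\kappa$. Its hypotheses may be incomplete, with arbitrary constants and any number of transitions. Its final output may have any size.

## 3 Lower Bounds

Both lower bounds use a language that has no small automaton, although a suitable random small automaton is almost always right on any given word. We first explain why this suffices and how to count locations. We then give the two constructions.

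### 3.1 Approximation and horizons

**Definition 3 (Approximation).** A random DOTA $\mathcal A$ *$\varepsilon$-approximates* $L$ if, for every timed word $w$, it disagrees with $L$ on $w$ with probability at most $\varepsilon$.

**Lemma 1.** *Suppose a random member of $\mathcal C(n,\kappa)$ $\varepsilon$-approximates $L$, and no DOTA with at most $\rho n$ locations recognizes $L$. Then every $\rho$-bounded learner for $\mathcal C(n,\kappa)$ uses at least $1/(2\varepsilon)-1$ queries.*

**Definition 4 (Origin, deadline and horizon).** Let a DOTA $\mathcal H$ recognize $L$. A *proper prefix* $u$ of a word of $L$ is empty or ends with a letter, and omits at least one letter of that word.

- Its *origin* $o(u)$ is the timestamp of the last reset of $\mathcal H$ on $u$, or $0$ if there is none.
- Its *deadline* $D(u)$ is the supremum of the timestamps of the letter following $u$ in words of $L$.
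- The *horizon* of a location $q$ is the supremum of the clock values at which $\mathcal H$, starting in $q$, accepts some word that begins immediately with a letter.

The clock values in the last item form a union of regions [1], so a finite horizon is an integer. Suppose $u$ leads to $q$, and let $t$ be no earlier than the end of $u$. The next letter of a word of $L$ can occur at time $t$ exactly when $t-o(u)$ is one of these clock values. Hence $q$ has horizon $D(u)-o(u)$. Applied to an automaton without resets, this shows that $D(u)$ is an integer whenever it is finite. We obtain the following lemma.

**Lemma 2.** *Suppose $L$ has bounded timestamps and is recognized by a DOTA without resets. In every DOTA for $L$, each proper prefix $u$ of a word of $L$ has an integer origin and leads to a location with horizon $D(u)-o(u)$. In particular, no letter of $u$ with a non-integer timestamp resets the clock.*

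### 3.2 Hypotheses no larger than the target

Fix $k\ge1$, and let $\Sigma=\{a,b\}$, $T=3k$ and $U=T+3$. A *play* consists of the letter $a$ at time $0$, followed by zero or more *moves* at integer times at most $T$. It starts in mode $X_a$. The table gives the moves of each mode $r$, its closing time $E_r$, and its *probes*, which are pairs of integers. Here $0\le i<k$.

| Mode | Move | $E_r$ | Probes |
|---|---|---|---|
| $X_a$ | $a$ at a time $\equiv1\pmod3$, to $Y$ | $3U$ | $(3i+3,3i+4)$, $(T+1,T+3)$ |
| $X_b$ | $a$ at a time $\equiv1\pmod3$, to $Y$ | $4U$ | $(3i+3,3i+5)$, $(T+1,T+3)$ |
| $Y$ | $a$ at a time $\equiv2\pmod3$, to $Z$ | $5U$ | none |
| $Z$ | $\sigma\in\Sigma$ at a time $\equiv0\pmod3$, to $X_\sigma$ | $6U$ | $(3i+2,3i+3)$ |

**Definition 5.** Let $I=\{1,\dots,6U\}\setminus\{3,U+3\}$. The language $L_k$ consists of the following words, with non-decreasing timestamps.

1. A play ending in mode $r$, then $a$ at time $E_r$.
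2. A play whose final mode has a probe $(t,D)$, then a letter at a time in $(t,t+1)$, then $a$. The last timestamp is $D$ if the preceding letter is $a$, and $D+U$ if it is $b$.
3. For $h\in I$, the letter $a$ at a time in $(h-1,h)$, then $a$ at time $h$.
4. The single letter $a$ at time $6U+1$.

Words of the third form force a location for every horizon in $I$. To avoid the two remaining horizons, an automaton must never meet a probe $(t,D)$ with origin $D-3$. An opponent who sees the resets can force this to happen. An opponent who does not see them must guess $k$ bits.

For $\theta=\theta_0\cdots\theta_{k-1}\in\Sigma^k$, define $\mathcal A_\theta$ as follows. It has an initial location, an accepting location, a sink, and a location for each $h\in I$. Each $h>2U$ is uniquely $E_r-o$ with $0\le o<U$, and we also call this location $(r,o)$.

- On $a$, without reset, the initial location goes to $(X_a,0)$ at clock value $0$, to $h\in I$ at values in $(h-1,h)$, and to the accepting location at $6U+1$.
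- Each $h\in I$ goes to the accepting location on $a$ at clock value $h$.
- Location $(r,o)$ treats $o$ plus the clock value as the current time, and follows the moves of $r$. A move at time $t$ into mode $r'$ leads to $(r',t)$ if it resets, and to $(r',o)$ otherwise.
- For a probe $(t,D)$ of $r$, a letter at a time in $(t,t+1)$ leads from $(r,o)$, without reset, to $D-o$ on $a$ and to $D-o+U$ on $b$. If $D-o=3$, it leads to the sink instead.
- All other transitions lead to the sink.

Put $e_i=1$ if $\theta_i=a$, and $e_i=2$ otherwise. A move resets in exactly two cases, for $0\le i<k$:

- **(R1)** The origin is $3i$ and the time is $3i+e_i$.
- **(R2)** The origin is $3i+e_i$, the time is $3i+3$, and the letter is $\theta_i$.

*Example 1.* Let $k=1$ and $\theta=a$, and consider plays with timestamps $0,1,2,3$. On $aaab$, the automaton resets only at time $1$, and handles the probes $(3,5)$ and $(4,6)$. On $aaaa$, it resets again at time $3$ in order to handle $(3,4)$. It then fails on $(4,6)$. For $\theta=b$, the failure occurs after $aaab$ instead. ◁

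**Lemma 3.** *Let $n=6U+1=18k+19$. For uniform $\theta$, the automaton $\mathcal A_\theta\in\mathcal C(n,n)$ $2^{-k}$-approximates $L_k$ and accepts only words of $L_k$. Every DOTA for $L_k$ has at least $n$ non-accepting locations.*

A DOTA for $L_k$ also needs an accepting location, so Lemma 1 applies with $\rho=1$.

**Theorem 1.** *Let $k\ge1$, $n=18k+19$ and $|\Sigma|=2$. Every $1$-bounded learner for $\mathcal C(n,n)$ uses at least $2^{k-1}-1$ queries.*

Algorithm 1 of [14] submits hypotheses with at most $N$ locations. It increments $N$ only when its formula $C_1\wedge C_2\wedge C_3'\wedge C_4$ is unsatisfiable. Once $N=n$, this cannot happen. Assign to each row its true location and last reset flag in the target. Distinguished rows reach different locations, which gives $C_1$. Equal locations, letters and regions select the same transition, which gives $C_2$. The rows of $S$ reach distinct locations, so a suitable numbering by $1,\dots,n$ gives $C_3'$ and $C_4$. The algorithm is therefore $1$-bounded.

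**Corollary 1.** *In the worst case over targets with $n$ locations and over teachers, Algorithm 1 of [14] makes $2^{\Omega(n)}$ queries, regardless of its solver.*

### 3.3 Larger hypotheses

The second language has one letter. Fix $R\ge1$, put $W=2^R$, and let $K\ge W$ be an integer.

**Definition 6.** A word of $L_{R,K}$ consists of rounds $1,\dots,R$ and a finale. Set $B_0=0$.

- Round $j$ has a *base* $B_j\in\{B_{j-1}+2^j,\ B_{j-1}+2^{j+1}\}$. It consists of $2^{j+1}$ letters with timestamps in $(B_j,B_j+2^{j+1}]$, alternately non-integer and integer. The first lies in $(B_j,B_j+1)$, and so determines the base.
- With $E=B_R+2W+1$, the finale consists of $K$ letters in $(E-1,E)$ and one letter at time $E$.

A letter of round $j$ at integer time $B_j+s$ occupies *slot* $s$. These times are distinct, so every round occupies exactly half of its $2^{j+1}$ slots, and any half is possible. An exact automaton must be ready to reset in many slots. An approximate one can use a few random slots, since a given word is unlikely to miss them all.

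**Lemma 4.** *Every DOTA for $L_{R,K}$ has at least $WK$ non-accepting locations. For every integer $k\ge1$, some random member of $\mathcal C(36kK,6W)$ $2^{1-k}$-approximates $L_{R,K}$ and accepts only words of $L_{R,K}$.*

**Theorem 2.** *Let $\rho\ge1$ and $\mu=\min(\kappa/\rho,\sqrt{n/\rho})$. Every $\rho$-bounded learner for $\mathcal C(n,\kappa)$ uses at least $2^{\mu/864-3}-1$ queries, even for a one-letter alphabet.*

## 4 Learning Algorithm

We now limit how much an approximation can save. Throughout this section and Appendix B, let $M=n(2\kappa+3)$.

**Lemma 5.** *Let $\beta\ge1$ be an integer, $m=\lfloor(\kappa+1)/\beta\rfloor+1$ and $\varepsilon=M^{-62m}$. If a random member of $\mathcal C(n,\kappa)$ $\varepsilon$-approximates a timed language $L$, then $L$ is recognized by a member of $\mathcal C(2\beta n,\kappa+\beta)$.*

The exact automaton imitates one approximating automaton, but lets its own clock differ by less than $\beta$ and stores the difference in its location. It therefore needs to know reset times only up to blocks of length $\beta$. This allows $M^{O(m)}$ test words to stand for all words.

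Given $\rho\ge2$, take $\beta=\lfloor\rho/2\rfloor$ and $\varepsilon$ as in Lemma 5.

**Algorithm.** Let $V$ contain all complete DOTAs on locations $1,\dots,n$, with initial location $1$, whose guards are the regions for $\kappa$. Repeat the following steps.

1. If some word is accepted by more than $\varepsilon|V|$ members of $V$ and rejected by more than $\varepsilon|V|$ members, ask a membership query on it.
2. Otherwise, let $L$ be the set of words accepted by a majority of $V$. Submit a member of $\mathcal C(2\beta n,\kappa+\beta)$ that recognizes $L$, and return it if it is correct.
3. Delete from $V$ all automata that contradict the answer.

*Analysis of the algorithm.* In step 2, a uniform member of $V$ $\varepsilon$-approximates $L$, so the hypothesis exists by Lemma 5. Steps 1 and 2 are effective: deterministic timed automata are closed under Boolean operations, and their emptiness is decidable [1]. The set $V$ always contains an automaton equivalent to the target. Every query but the last deletes at least an $\varepsilon$ fraction of $V$. Initially $|V|\le2^n(2n)^{n|\Sigma|(2\kappa+2)}$, and there are at most $1+\varepsilon^{-1}\ln|V|$ queries. Finally, $\beta\ge\rho/4$ gives $m=O(1+\kappa/\rho)$.

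**Theorem 3.** *For every $\rho\ge2$, there is a deterministic $\rho$-bounded learner for $\mathcal C(n,\kappa)$ that uses $|\Sigma|\,M^{O(1+\kappa/\rho)}$ queries.*

If $\rho\le\kappa\le n$, then $\mu\ge\sqrt{\kappa/\rho}$ in Theorem 2. The two theorems thus locate the threshold for polynomial query complexity.

**Corollary 2.** *Fix $\Sigma$ and let $2\le\kappa\le n$. Hypotheses with $n\kappa$ locations suffice to learn $\mathcal C(n,\kappa)$ with $n^{O(1)}$ queries. Hypotheses with $\rho n$ locations, where $1\le\rho=o(\kappa/\log^2n)$, do not.*

## 5 Extension to Deterministic Timed Mealy Machines

A deterministic timed Mealy machine (DTMM) [14] has an output on each transition in place of accepting locations. A membership query returns the whole output sequence.

Let $L$ be either language of Section 3. Let $F$ be the behavior that outputs $1$ when the input read so far belongs to $L$, and the empty output otherwise. Turn each approximating DOTA into a DTMM by outputting $1$ on entry to the accepting location, and then merging that location with the sink. Any additional input, including the empty input of [14], leads to the sink.

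An input word has at most one prefix in $L$, and the DOTAs accept only words of $L$. So on each input, the random DTMM differs from $F$ with probability at most the original error bound.

Conversely, take a DTMM for $F$, and redirect its transitions with output $1$ to a new accepting location without outgoing transitions. This gives a DOTA for $L$ whose non-accepting locations are those of the DTMM. Lemmas 3 and 4 therefore bound its size. The proof of Lemma 1 applies unchanged with output sequences as answers.

**Theorem 4.** *Theorem 2 holds for DTMM targets and hypotheses. With two non-empty inputs, $2^{k-1}-1$ queries are necessary when targets and hypotheses have at most $18k+18$ locations and the targets have constants at most $18k+19$.*

## 6 Conclusion

The exponential worst case of [14] is shared by every learner that does not observe resets and never exceeds the target's number of locations. For $\kappa\le n$, removing it requires hypotheses nearly as large as the region graph.

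Three questions remain. We have not given a matching upper bound for $1\le\rho<2$. The bounds also leave a gap when $\kappa>\sqrt{\rho n}$. Finally, our learner is not time-efficient, and we have not determined how much of the trade-off survives when running time is counted.

## A Proofs of the Lower Bounds

*Proof (of Lemma 1).* For each DOTA $\mathcal H$ that does not recognize $L$, fix a word $w_{\mathcal H}$ on which it differs from $L$. Draw the target $\mathcal A$ from the given distribution. The teacher answers an equivalence query $\mathcal H$ with $w_{\mathcal H}$ whenever this is a valid counterexample.

Fix the learner's coins and simulate it, answering membership queries by $L$ and equivalence queries by $w_{\mathcal H}$. Stop when it halts, would exceed $q$ queries, or would submit more than $\rho n$ locations. The simulation involves at most $q$ words and does not depend on $\mathcal A$. Except with probability $q\varepsilon$, the target agrees with $L$ on all these words, and the real run follows the simulation.

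In that case no oversized hypothesis occurs. Success then requires that the simulation halt with an output $\mathcal H^*$ equivalent to $\mathcal A$. This is impossible if $\mathcal H^*$ recognizes $L$. Otherwise it requires $\mathcal A$ to differ from $L$ on $w_{\mathcal H^*}$, which has probability at most $\varepsilon$. Averaging over the coins gives $1/2\le(q+1)\varepsilon$. ∎

*Remark.* Long counterexamples are not needed in our applications, where words of $L$ have at most $n$ letters. If $\mathcal H$ accepts a longer word, keep its first $n+1$ letters and remove loops from the rest of the run. No location need be entered twice by a reset, and a loop without resets can be replaced by a delay. So $w_{\mathcal H}$ can be chosen with $O((\rho n)^2)$ letters.

*Proof (of Lemma 3).* The automaton $\mathcal A_\theta$ has $|I|+3=n$ locations and constants at most $n$. If $(r,o)$ is entered as location $h$ under the guard $(h-1,h)$, its current time exceeds $E_r-1$, so no move or probe is enabled. By construction, the only errors are therefore rejections caused by a probe with $D-o=3$. We examine these probes.

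- *Probe $(3i+2,3i+3)$ with origin $3i$.* The mode at time $3i$ was $X_a$ or $X_b$. Reaching $Z$ before time $3i+3$ takes moves at both $3i+1$ and $3i+2$. One of them resets by (R1), so this case does not occur.
- *Probe $(3i+3,3i+4)$ with origin $3i+1$.* This origin implies $\theta_i=a$ and mode $Y$ at time $3i+1$. Reaching $X_a$ before time $3i+4$ takes the letter $a$ at time $3i+3$. It resets by (R2), so this case does not occur.
- *Probe $(3i+3,3i+5)$ with origin $3i+2$.* Here $\theta_i=b$, and (R2) excludes the case in the same way.
- *Probe $(T+1,T+3)$ with origin $T$.* Origin $3i+3$ arises only from origin $3i$, through (R1) and (R2). So the play has letter $\theta_i$ at time $3i+3$ for every $i$.

Hence each word is misclassified for at most one $\theta$.

Now let $\mathcal H$ recognize $L_k$. Lemma 2 applies, since a DOTA without resets can store the mode or the pending deadline. No proper prefix of a word of $L_k$ lies in $L_k$, so all such prefixes reach non-accepting locations. The empty prefix gives horizon $6U+1$. The first letters of words of the third form give all horizons in $I$.

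We claim that some play with origin $o$ in $\mathcal H$ can be followed by a probe $(t,D)$ with $D-o=3$. Suppose not. We construct, for $i=0,\dots,k$, a play that ends at time $3i$ in mode $X_a$ or $X_b$ and has origin $3i$. For $i=0$, take the play without moves.

Given the play for $i<k$, append moves at times $3i+1$ and $3i+2$. The probe of $Z$ rules out origin $3i$. At time $3i+3$, append $a$ if the origin is $3i+1$, and $b$ if it is $3i+2$. The probe of the new mode rules out that origin, so $\mathcal H$ resets at time $3i+3$. This completes the induction. For $i=k$, the probe $(T+1,T+3)$ gives a contradiction and proves the claim.

By Lemma 2, the two letters of the claimed probe lead to horizons $3$ and $U+3$. So $\mathcal H$ has non-accepting locations with all $n$ horizons $1,\dots,6U+1$. ∎

*Proof (of Lemma 4).* Lemma 2 applies, since a DOTA without resets can store the current base and the number of letters read. Let $\mathcal H$ recognize $L_{R,K}$. Let $O_j$ be the set of integers $o(u)-B_j$, over all prefixes $u$ consisting of $j$ complete rounds. Thus $O_0=\{0\}$.

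We show by induction that $O_j$ meets at least $2^j$ classes modulo $2^{j+1}$. Suppose this holds for $j-1$ and fails for $j$. Then some $2^j$ slots of round $j$ lie outside $O_j$. Take any prefix of $j-1$ rounds and either next base, and append a round occupying exactly these slots. If $\mathcal H$ reset during this round, its last reset would be in an occupied slot by Lemma 2, and that slot would belong to $O_j$. So it does not reset, and

$$O_j\supseteq(O_{j-1}-2^j)\cup(O_{j-1}-2^{j+1}).$$

Each class modulo $2^j$ met by $O_{j-1}$ now yields both of its subclasses modulo $2^{j+1}$. This gives at least $2^j$ classes, a contradiction.

Hence $|O_R|\ge W$. For $s\in O_R$ and $1\le i\le K$, extend a prefix realizing $s$ by $i$ letters of the finale. It reaches a non-accepting location with horizon $2W+1-s$, so different $s$ give different locations. Different $i$ also give different locations. Indeed, if two of these prefixes reach the same location, the one with the smaller clock value can wait and then use an accepting continuation of the other. All words of $L_{R,K}$ have the same number of letters, so the two prefixes do too. This gives $WK$ locations.

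For the approximation, let $k_j=k+R-j$. For $1\le j\le R$, form $G_j$ by drawing $k_j$ slots of round $j$ independently and uniformly, and put $G_0=\{0\}$. The automaton checks the conditions of Definition 6. In round $j$, it resets exactly on the letters occupying a slot in $G_j$. It rejects if a round ends without a reset. It accepts no word outside the language, and rejects a word in it with probability at most $\sum_j2^{-k_j}<2^{1-k}$.

A location stores the number of letters read and the origin minus the current base. This suffices to express every condition by guards. In round $j$, the stored difference lies in

$$G_j\cup(G_{j-1}-2^j)\cup(G_{j-1}-2^{j+1}),$$

and in the finale it lies in $G_R$. Including the initial, accepting and sink locations, the total is at most

$$\sum_{j=1}^R2^{j+1}\bigl(3k+3(R-j)+2\bigr)+kK+3\ \le\ (12k+20)W+kK+3\ \le\ 36kK.$$

Since $E<6W$, constants up to $6W$ suffice. ∎

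*Proof (of Theorem 2).* We may assume $\mu\ge864$. Let $W$ be the largest power of two not exceeding $\rho\mu/6$. Then $6W\le\kappa$, $W^2\le\rho n$ and $W>\rho\mu/12$. Set

$$k=\lfloor W/(72\rho)\rfloor,\qquad K=\lfloor n/(36k)\rfloor.$$

We have $k\ge1$ and $k>\mu/864-1$. Also $n/(36k)\ge2\rho n/W\ge W$, so $K\ge W$. Finally, $K>n/(72k)$ gives $WK>\rho n$. Lemmas 4 and 1 yield at least $2^{k-2}-1$ queries. ∎

## B Proof of Lemma 5

Let $\mathcal A$ be the random automaton. For a language $C$ and a word $u$, write $C\cdot u=\{v:uv\in C\}$. Two words *collide* if they lead $\mathcal A$ to the same location, with clock values that are equal or both exceed $\kappa$. Colliding words have the same accepted continuations in $\mathcal A$. Hence

$$L\cdot u\ne L\cdot u'\quad\Longrightarrow\quad\Pr[u\text{ and }u'\text{ collide}]\le2\varepsilon.\tag{1}$$

### B.1 A finite graph for the language

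A *point node* is a language. An *interval node* is a function from $(0,1)$ to languages. Edges are labeled by letters or by a symbol $\tau$, which stands for half a time unit.

- From a point node $C$, a letter $\sigma$ leads to the point node $C\cdot\sigma$, and $\tau$ leads to the interval node $f\mapsto C\cdot f$.
- From an interval node $g$, the edge $\tau$ leads to the point node $g(\frac12)\cdot\frac12$. A letter $\sigma$ leads to the interval node $f\mapsto g(f)\cdot\sigma$ if this function is not constant. Otherwise it leads to the constant value, as a point node.

We keep the nodes reachable from the *root*, the point node $L$. A point node $C$ is *idle* if $C\cdot t=C$ for every delay $t$. An interval node is *idle* if it is constant. All other nodes are *active*.

For a path $\pi$ from the root, form the word $w(\pi)$ by replacing each $\tau$ with the delay $\frac12$. In addition, insert the delay $\kappa+1$ after each letter edge from an interval node to an idle point node. If $\pi$ ends in an interval node, then $w(\pi)=u\,\frac12\,\alpha$, where $u$ is the word up to the last point node and $\alpha\in\Sigma^*$. In that case put $w_f(\pi)=u\,f\,\alpha$. By induction, the end node of $\pi$ is $L\cdot w(\pi)$ or $f\mapsto L\cdot w_f(\pi)$, according to its kind.

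We say that $\mathcal A$ *tracks* $\pi$ if the following holds for every prefix $\pi_0$, with end node $s$ and clock value $y$ after $w(\pi_0)$:

- if $y\le\kappa$, then $y$ is an integer exactly when $s$ is a point node;
- if $y>\kappa$, then $s$ is idle.

Suppose a tracked path ends in an interval node. The clock value $y_u$ after $u$ is an integer or exceeds $\kappa$, and tracking forbids a reset in $\alpha$. Therefore:

$(*)$ All words $w_f(\pi)$ reach the same location, with clock values $y_u+f$ in one region.

**Claim 1.** $\mathcal A$ fails to track $\pi$ with probability at most $2\varepsilon|\pi|$.

The empty path is tracked. Suppose $\pi$ is tracked but its extension $\pi'$ by one edge to $s'$ is not. In each case below, a fixed pair of words with different residuals collides, so (1) bounds the probability of this event by $2\varepsilon$.

- *The edge is $\tau$ or leaves a point node.* The first tracking condition is preserved, so $s'$ is active and the clock exceeds $\kappa$. If $s'$ is a point node, take $w(\pi')$ and $w(\pi')t$, where $s'\cdot t\ne s'$. If it is an interval node, the clock before the edge was at least $\kappa$. Then all $w_f(\pi')$ collide, although $s'$ is not constant.
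- *A letter joins two interval nodes.* Both nodes are active, so failure means a reset. By $(*)$, all $w_f(\pi')$ collide.
- *A letter $\sigma$ leads from an interval node to a point node $C$.* If $C$ is idle, the inserted delay prevents failure. Otherwise choose $0<t<\frac12$ with $C\cdot t\ne C$. Failure means there was no reset. Then $w_{1/2}(\pi)\sigma t$ and $w_{1/2+t}(\pi)\sigma$ collide, with residuals $C\cdot t$ and $C$.

Summing over the edges proves the claim.

The *signature* of a tracked path consists of the kind of its end node, the location reached, and the clock value, with all values above $\kappa$ identified. There are at most $n(2\kappa+1)+2n=M$ signatures. By (1) and $(*)$, two paths with different end nodes are both tracked with equal signatures with probability at most $2\varepsilon$.

Call an automaton *faithful* to a set of paths if it tracks them all and, among them, equal signatures imply equal end nodes. Put $N=M^{30m}$. For at most $N$ paths of length at most $N$, faithfulness fails with probability at most $3\varepsilon N^2<1$. So a faithful automaton exists.

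It follows that the graph has at most $M$ nodes. Otherwise, breadth-first search would give $M+1$ paths of length at most $M$ with distinct end nodes, and hence $M+1$ signatures.

A shortest path to an interval node $g$ is tracked with probability greater than $2\varepsilon$. By $(*)$ and (1),

$$g(f)\cdot t=g(f+t)\qquad(0<f<f+t<1).\tag{2}$$

Consequently, $g(f)\cdot(1-f)$ is the $\tau$-successor of $g$ for every $f$. Also, $\tau$ takes an idle node to the idle node of the other kind with the same language.

### B.2 Test paths

We classify the letter edges with an active target. Such an edge is *free* if its source is an active point node, *rigid* if it joins two interval nodes, and *forced* otherwise. Free and forced edges end in point nodes. An *entry* is an active node that is the root or the target of a forced edge.

For each node $s$, fix an *access path* $p_s$ from the root, of length at most $2M$. For an entry other than the root, take a shortest path to the source of a forced edge into $s$, then $\tau^{2\kappa+2}$ if that source is idle, and then the edge. For every other node, take a shortest path.

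An automaton that tracks the access path of an entry ends with clock value $0$. For the root this is immediate. For another entry, the clock is non-integer or above $\kappa$ before the last edge, and an integer at most $\kappa$ after it, so the edge resets.

A *stretch* is a path through active nodes that uses only $\tau$, free and rigid edges. Its *duration* is half its number of $\tau$ edges. Within a stretch of a tracked path, the clock stays at most $\kappa$ and can reset only on free edges.

The *type* of a stretch records its first node, its last node, its duration, and whether it contains a free edge. For each occurring type with duration at most $\kappa+1$, fix a shortest stretch and call it a *piece*. At most $P=2M(2\kappa+3)\le2M^2$ pieces start at any node. Each has length below $P$, since no two of its prefixes have the same type.

A *$j$-path* is an access path followed by at most $j$ pieces. Let $J=8m+1$. The *test paths* are the $J$-paths followed by $\tau^i$ for $0\le i\le2\kappa+2$. There are at most $M^2(P+1)^J\le M^{24m+5}\le N$ of them, each of length at most $3M+JP\le N$. **From now on, fix one automaton $\mathcal A$ faithful to the test paths.**

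The *level* of a node $z$ is the least $j\le J$ such that some $j$-path ends in $z$ with the clock of $\mathcal A$ below $\beta$. It is infinite if there is no such $j$. Entries have level $0$.

### B.3 Choosing resets

Let $\gamma$ be a stretch of duration at most $\kappa+1$. Measure time from its start, and let *block* $i$ be $[i\beta,(i+1)\beta)$ for $0\le i<m$. In each block containing a free edge, cut $\gamma$ just before the first such edge and just after the last. Replace each part by the piece of its type. The result $\tilde\gamma$ has at most $2m+1$ pieces, with the same nodes and times at the cuts.

Let $p$ be a $j$-path to the first node of $\gamma$, with $j\le6m$. Then $p\tilde\gamma$ is a test path. If $\mathcal A$ resets along $\tilde\gamma$ in block $i$, it does so in the piece replacing the free edges of that block. This piece is among the first $2i+2$ and lasts less than $\beta$. Hence:

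$(**)$ If $\mathcal A$ resets in block $i$ of $\tilde\gamma$, then $\gamma$ has a free edge in block $i$ whose target has level at most $j+2i+2$.

**Claim 2.** Every stretch of duration above $\kappa$ contains a free edge into a node of level at most $2m$.

Take its prefix $\gamma$ of duration $\kappa+\frac12$, and let $p$ be the access path of its first node. After $p\tilde\gamma$ the clock is at most $\kappa$, so $\mathcal A$ resets along $\tilde\gamma$. Now apply $(**)$ with $j=0$.

We define the resets of the exact automaton by the following rule. Along a stretch starting at an entry, maintain a pair $(x,j)$, initially $(0,0)$. Each $\tau$ adds $\frac12$ to $x$. After a free edge into $z$, reset the pair to $(0,\operatorname{level}(z))$ if

$$\operatorname{level}(z)\le\max\bigl(2m,\ j+4\lfloor x/\beta\rfloor\bigr).\tag{3}$$

Otherwise letters leave the pair unchanged. Let $\Omega$ be the set of pairs $(s,x)$, with $s$ the current node, that arise in this way. Note that $x$ is an integer exactly when $s$ is a point node.

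By Claim 2, at most $\kappa$ time has passed since the last reset to a level at most $2m$, counting the start as such a reset. Each later reset raises $j$ by at most $4/\beta$ times the time since the previous one. So at all times $x\le\kappa$ and $j\le2m+4\kappa/\beta\le6m$.

**Claim 3.** For each $(s,x)\in\Omega$, some $J$-path ends in $s$ with a clock value $y$ such that $y-x$ is an integer and $|y-x|<\beta$.

Let $z$ be the node at the rule's last reset, or the starting entry if there was none. Let $j$ be its level, $p$ a path witnessing this level, and $\gamma$ the rest of the stretch. Then $\gamma$ has duration $x$. Consider $p\tilde\gamma$.

If $\mathcal A$ reset in a block $i\ge1$, then $(**)$ would give a free edge of $\gamma$ in that block whose target has level at most $j+2i+2\le j+4i$. Rule (3) would have reset there, contrary to the choice of $z$. So the origin of $\mathcal A$ lies strictly between $-\beta$ and $\beta$, measured from the start of $\gamma$. This gives $|y-x|<\beta$. By tracking, $y$ is an integer exactly when $x$ is. Both are multiples of $\frac12$, which proves the claim.

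### B.4 The exact automaton

The locations of $\mathcal H$ are the idle point nodes and the pairs $(q,d)$, where $q$ is a location of $\mathcal A$ and $d$ is an integer with $|d|<\beta$. For distinct idle point nodes $C$, the test paths $p_C\tau^{2\kappa+2}$ end with clock values above $\kappa$. By faithfulness they reach distinct locations. So $\mathcal H$ has at most $n+(2\beta-1)n=2\beta n$ locations.

We specify which node a location *represents* at a value $x\in\frac12\mathbb N$.

- An idle point node $C$ represents itself at integer $x$, and the constant function $C$ at other $x$.
- For each $(s,x)\in\Omega$, take a path from Claim 3, ending in location $q$ with clock value $y$. For every $i\ge0$, the location $(q,y-x)$ represents $s\tau^i$ at $x+i/2$.

A location represents at most one node at each value. Indeed, a node represented by $(q,d)$ at $x$ ends a test path whose signature is determined by $q$, $x+d$ and the integrality of $x$. For $i>2\kappa+2$, this follows by reducing $i$ by an even number to $2\kappa+1$ or $2\kappa+2$, where the node is already idle. Faithfulness then gives uniqueness.

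Two further properties follow from the definition. If $\ell$ represents $s$ at $x$, then it represents $s\tau$ at $x+\frac12$. If moreover $s$ is active, then $(s,x)\in\Omega$.

Suppose $\ell$ represents $s$ at $x$, and $\sigma$ leads from $s$ to $s'$. Define the $\sigma$-transition of $\ell$ on the integer point or open unit interval containing $x$ as follows.

1. If $s'$ is idle, it is a point node. Reset and go to the location $s'$.
2. If the edge is forced, then $(s',0)\in\Omega$. Reset and go to a location representing $s'$ at $0$.
3. If the edge is free or rigid, extend a stretch that produces $(s,x)$. This gives $(s',x')\in\Omega$, where either $x'=x$, or the edge is free and $x'=0$. Go to a location representing $s'$ at $x'$, and reset if $x'\ne x$.

For $x>\kappa+\beta$, all nodes represented by $\ell$ are idle and have the same language. Only cases 1 and 2 arise there, and one transition per letter serves all these values. Complete the remaining transitions arbitrarily with constants at most $\kappa+\beta$.

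The initial location is one that represents the root at $0$. A location is accepting if the languages it represents contain the empty word. This is well defined, since those languages differ only by delays.

Finally, suppose a timed word $w$ leads $\mathcal H$ to location $\ell$ with clock value $y$. The following invariant holds.

- If $y$ is an integer, then $\ell$ represents the point node $L\cdot w$ at $y$.
- Otherwise, $\ell$ represents at $\lfloor y\rfloor+\frac12$ an interval node $g$ with $g(y-\lfloor y\rfloor)=L\cdot w$.

It holds initially. Delays preserve it by (2) and the definition of $\tau$. Letters preserve it by the definition of the edges: every reset enters a point node, and every transition without reset keeps both the clock value and the kind of node. Hence $\mathcal H$ accepts $w$ exactly when the empty word belongs to $L\cdot w$, that is, when $w\in L$. ∎
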